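# On the moduli of convexity and smoothness of equivalent norms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In 1975, Pisier [11] showed that a superreflexive Banach space has an equivalent norm whose modulus of convexity satisfies $\delta(\varepsilon)\ge c\varepsilon^q$ for some $q$. Figiel [5] studied moduli which are not powers, and Guirao and Hájek [8] determined, up to equivalence, which functions are the modulus of a single norm. Raja [12] and García-Lirola and Raja [6] studied the supremum of the moduli of all equivalent norms on a given space. It is supermultiplicative and it is attained when it is quadratic, but it is noted in [6] that a best modulus may fail to exist.

On the other hand, Zălinescu [17], Xu [16] and Shioji [13] studied the uniform convexity of functions $x\mapsto\varphi(\|x\|)$. Shioji's sufficient condition on the whole space combines a lower bound for $\delta$ with a multiplicative inequality for $\varphi$. Borwein and Vanderwerff [2] found an exact condition for a fixed norm. Borwein, Guirao, Hájek and Vanderwerff [1] showed that a uniformly convex function of quadratic growth yields an equivalent norm with a quadratic modulus. These results lead to the following question: which families of moduli, or of functions $\varphi$, can be obtained by renorming one Banach space?

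In this paper, we answer this question up to constants. For a superreflexive space $E$, let $\Lambda(E)$ be the set of sequences $(a_k)_{k\ge0}$ such that $|a_k|\le C\delta(2^{-k})$ for some equivalent norm and some $C$. We show that the sets $\Lambda(E)$ are exactly the Banach sequence lattices with the Fatou property which contain the unit vectors $e_m$ and satisfy

$$\Big\|\Big(\sup_{j\ge k}4^{j-k}|a_j|\Big)_k\Big\|\le C\|a\|,\qquad \|S^ma\|\le C\|e_m\|\,\|a\|,$$

where $S$ is the right shift (Theorem 2). The main part of the proof is the construction of a space from an arbitrary lattice of this kind. By duality, this also characterizes the families of moduli of smoothness (Theorem 3). We then show that $\Lambda(E)$ and $\Lambda(E^*)$ can be prescribed independently, provided that $\sum_m4^mm^3/\|e_m\|<\infty$ in both lattices (Theorem 4).

Finally, we show that $\Lambda(E)$ decides for which uniformly convex $\varphi$ the function $\varphi(\|\cdot\|)$ can be made uniformly convex on the whole space by renorming. We also determine exactly which moduli are guaranteed by a uniformly convex function of a given growth, for every possible minimal growth rate. The result of [1] is the quadratic case.

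## 2 Preliminaries

All Banach spaces are real and of dimension at least two. $E^*$ denotes the dual of $E$ and $U_E$ its open unit ball. We write $s\lesssim t$ if $s\le Ct$ with $C$ independent of the running indices and vectors, and $s\approx t$ if $s\lesssim t\lesssim s$. The moduli of a norm $|\cdot|$ are

$$\delta(\varepsilon)=\inf\Big\{1-\Big|\frac{x+y}2\Big|:|x|=|y|=1,\ |x-y|\ge\varepsilon\Big\},$$

$$\rho(\tau)=\sup\Big\{\frac{|x+y|+|x-y|}2-1:|x|=1,\ |y|=\tau\Big\}.$$

It is well known (cf. [9]) that $\delta(\varepsilon)\le\varepsilon^2/4$ and that

$$\rho(\tau)=\sup_{0\le\varepsilon\le2}\big(\tau\varepsilon/2-\delta^*(\varepsilon)\big),\tag{2.1}$$

where $\delta^*$ is the modulus of the dual norm. A space is superreflexive if and only if it has an equivalent uniformly convex norm [3]. It is then reflexive, and its dual is superreflexive.

For a function $f$, put $\Delta f(x,y)=\frac{f(x)+f(y)}2-f(\frac{x+y}2)$. A convex function is uniformly convex if $\inf\{\Delta f(x,y):\|x-y\|\ge\varepsilon\}>0$ for every $\varepsilon>0$. If $x_0,\dots,x_4$ are equally spaced on a line, then

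$$\Delta f(x_0,x_4)=\Delta f(x_0,x_2)+2\Delta f(x_1,x_3)+\Delta f(x_2,x_4).\tag{2.2}$$

Hence a locally bounded function on an open convex set is convex if, for some $r>0$, $\Delta f(x,y)\ge0$ whenever $\|x-y\|\le r$. For convex $f$, the number $\Delta f(x,y)$ does not decrease when the segment $[x,y]$ is enlarged about its midpoint.

Let $\|\cdot\|_\Lambda$ be a $[0,\infty]$-valued norm on the real sequences $a=(a_k)_{k\ge0}$. Suppose that it is monotone in $|a|$, that it is finite on each $e_m$, and that $\|a\|_\Lambda$ is the supremum of the norms of the finite truncations of $a$ (the Fatou property). Then we call $\Lambda=\{a:\|a\|_\Lambda<\infty\}$ a *sequence lattice*. It is a Banach space, so two sequence lattices with the same elements have equivalent norms.

Put $\hat a_k=\sup_{j\ge k}4^{j-k}|a_j|$ and $Sa=(0,a_0,a_1,\dots)$. We say that $\Lambda$ is *admissible* if

$$\|\hat a\|_\Lambda\lesssim\|a\|_\Lambda,\tag{2.3}$$

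$$\|S^ma\|_\Lambda\lesssim\|e_m\|_\Lambda\|a\|_\Lambda\quad(m\ge0).\tag{2.4}$$

In this case $\Lambda\subset\ell_1$, and membership in $\Lambda$ is not affected by a shift in either direction.

LEMMA 1. Let $t=|x|\le|y|\le t+\varepsilon/2$ and $|x-y|\ge\varepsilon>0$. Then $t\ge\varepsilon/4$ and

$$\Big|\frac{x+y}2\Big|\le\frac{|x|+|y|}2-t\,\delta\Big(\frac\varepsilon{2t}\Big).$$

PROOF. We have $\varepsilon\le|x|+|y|\le2t+\varepsilon/2$. Put $y'=ty/|y|$. Then $|x-y'|\ge\varepsilon/2$, and hence $|x+y'|/2\le t-t\delta(\varepsilon/2t)$. Adding $|y-y'|/2=(|y|-t)/2$ gives the inequality. □

## 3 Uniformly convex functions on a ball and equivalent norms

Let $E$ be a Banach space. We say that a convex function $f:U_E\to[0,M]$ *witnesses* a sequence $a$ if, for every $k$ and all $x,y\in U_E$,

$$\|x-y\|\ge2^{-k}\ \text{ implies }\ \Delta f(x,y)\ge|a_k|.$$

Let $\|a\|_E$ be the infimum of such $M$, and put $\Lambda(E)=\{a:\|a\|_E<\infty\}$. Theorem 1 shows that this agrees with the definition in Section 1. We begin with a passage between functions and norms of a familiar kind (cf. [1, 7]).

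PROPOSITION 1. Let $E$ be a Banach space.

(i) If $\delta$ is the modulus of an equivalent norm, then $(\delta(2^{-k-n}))_k\in\Lambda(E)$ for some $n$.

(ii) If $a\in\Lambda(E)$, then some equivalent norm satisfies $\delta(2^{-k})\gtrsim|a_{k+3}|$.

PROOF. (i). We may assume $|\cdot|\le\|\cdot\|$. Fix $x_0$ with $|x_0|=2$. Let $x,y\in x_0+U_E$ satisfy $|x-y|\ge\varepsilon$ and $|x|\le|y|$. Since $1<|x|\le|y|<3$,

$$\Delta|\cdot|^2(x,y)\ge\frac{(|y|-|x|)^2}4+\frac{|x|+|y|}2-\Big|\frac{x+y}2\Big|.$$

If $|y|-|x|>\varepsilon/2$, this is at least $\varepsilon^2/16\ge\delta(\varepsilon/6)$. Otherwise it is at least $\delta(\varepsilon/6)$ by Lemma 1. So $|x_0+\cdot|^2$ is a witness.

(ii). Let $f:U_E\to[0,M]$ witness $a$. Replace it by $\Delta f(x,-x)/M$. Then $f$ is even, $0\le f(x)\le\|x\|$, and $f$ witnesses $a/M$. Put $h=f+4\|\cdot\|$. The set $\{h\le1\}$ lies between the balls of radii $1/5$ and $1/4$, so it is the unit ball of an equivalent norm $|\cdot|$. The function $h$ is $6$-Lipschitz on it.

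Let $|x|=|y|=1$ and $|x-y|\ge2^{-k}$, and write $(x+y)/2=sp$ with $s\ge0$ and $|p|=1$. Since $\|x-y\|\ge2^{-k-3}$, we obtain

$$|a_{k+3}|/M\le h(p)-h(sp)\le\tfrac32(1-s).\quad\square$$

In the following, (2.4) extends the multiplicative property of [6] from single scales to sequences.

THEOREM 1. Let $E$ be superreflexive. Then $\Lambda(E)$ is an admissible sequence lattice, and $\|\hat a\|_E=\|a\|_E$. Moreover, $a\in\Lambda(E)$ if and only if $|a_k|\lesssim\delta(2^{-k})$ for some equivalent norm.

PROOF. Adding witnesses gives the triangle inequality. Taking a pointwise cluster point of witnesses gives the Fatou property. We have $\|a\|_E\ge|a_k|$, and $\|e_m\|_E<\infty$ by Proposition 1(i). By (2.2), a witness of $a$ also witnesses $\hat a$.

We prove (2.4). Let $f:U_E\to[0,M]$ witness $a$, let $g:U_E\to[0,G]$ witness $e_{m+1}$, and put $r=2^{-m}$. For $z\in U_E$, choose an affine function $\ell_z\le g$ with $\ell_z(z)=g(z)$. Define

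$$F(x)=\sup\Big\{M\ell_z(x)+f\Big(\frac{x-z}r\Big):z\in U_E,\ \|x-z\|<r\Big\}.$$

Then $Mg\le F\le M(G+1)$. If $\|x-z\|\ge r/2$, we have

$$g(x)\ge2g\Big(\frac{x+z}2\Big)-g(z)+2\ge\ell_z(x)+2.$$

So the supremum may be restricted to $\|x-z\|<r/2$.

Let $\|x-y\|\le r$. Every $z$ in the restricted supremum at $(x+y)/2$ is allowed in the definitions of $F(x)$ and $F(y)$. Hence $\Delta F(x,y)\ge0$, and $\Delta F(x,y)\ge|a_k|$ if $\|x-y\|=2^{-k}r$. Therefore $F$ is convex and witnesses $S^ma$, so that

$$\|S^ma\|_E\le(\|e_{m+1}\|_E+1)\|a\|_E.$$

The case $m=1$ gives $\|e_{n+1}\|_E\lesssim\|e_n\|_E$, and (2.4) follows. The last assertion follows from Proposition 1 and shift invariance. □

Thus $\Lambda(E)$ is an isomorphic invariant. Using the maximum norm on a direct sum, and adding or restricting witnesses, we get

$$\Lambda(E_1\oplus E_2)=\Lambda(E_1)\cap\Lambda(E_2).\tag{3.1}$$

## 4 Characterization of the attainable moduli of convexity

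The following is our main result.

THEOREM 2. Let $\Lambda$ be a set of real sequences. Then the following are equivalent;

(i) $\Lambda=\Lambda(E)$ for some superreflexive Banach space $E$,

(ii) $\Lambda$ is an admissible sequence lattice under some norm.

In (i), $E$ can be taken to be an $\ell_2$-sum of finite dimensional spaces.

By Theorem 1, only the construction of $E$ remains. We shall put into $E$ bounded martingales whose steps of different sizes are evenly interleaved, and generate the unit ball by normalized pieces of these martingales.

Fix an admissible $\Lambda$. The constants in the construction depend only on $\Lambda$. Let $w_k$ be the largest power of $2$ not exceeding $\max_{j\le k}4^{-j}\|e_j\|_\Lambda/\|e_0\|_\Lambda$, and put $N_k=4^kw_k$. By (2.3) and (2.4),

$$N_k\approx\|e_k\|_\Lambda,\qquad w_{k+m}\lesssim w_kw_m.\tag{4.1}$$

If $w$ is bounded, the sequences $4^{-m}\hat e_m$ are bounded in $\Lambda$. Then $\Lambda=\{a:\sup_k4^k|a_k|<\infty\}=\Lambda(\ell_2)$. So we assume that $w$ is unbounded.

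We call $k$ a *level* if $k=0$ or $w_k>w_{k-1}$. From one level to the next, $w$ is multiplied by a factor which is at least $2$ and is bounded above.

Let $\mathcal C$ be the countable set of nonzero, finitely supported sequences $c$ of nonnegative integers such that $\sum_jc_j|b_j|\le\|b\|_\Lambda$ for all $b$. Fix $c\in\mathcal C$ and put $\gamma_j=4^{-j}c_j$. Taking $b=\hat e_l$, we get

$$\sum_{j\le l}\gamma_j\lesssim w_l.\tag{4.2}$$

List the pairs $(i/c_j,j)$, $0\le i<c_j$, as $(\tau_1,r_1),\dots,(\tau_L,r_L)$ with $\tau_1\le\dots\le\tau_L$. For $0\le t\le1$, let $\Omega_t$ be the set of strings of signs $\pm1$ of length $\#\{i:\tau_i<t\}$. We write $\sigma|t$ for the initial part of $\sigma$ in $\Omega_t$. Let $(V,\|\cdot\|_2)$ be a Euclidean space with an orthonormal basis $(\chi_u)$ indexed by the strings of length less than $L$. Put

$$d_i(\sigma)=\sigma_i\,\chi_{(\sigma_1,\dots,\sigma_{i-1})}.$$

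The subspaces $V_j=\operatorname{span}\{d_i(\sigma):r_i=j\}$ are mutually orthogonal.

Let $k$ be a level, and divide $[0,1)$ into $N_k$ equal intervals. A *cell* of level $k$ is a pair $B=(J,u)$, where $J=[s,t)$ is one of these intervals and $u\in\Omega_s$. Its *exits* are the strings $\sigma\in\Omega_t$ which extend $u$. Let $\ell_1(B)$ be the $\ell_1$-space over the exits, with unit vectors $1_\sigma$. Define linear maps from $\ell_1(B)$ to $V$ by

$$H_{j,B}1_\sigma=\sum_{\tau_i\in J,\ r_i=j}d_i(\sigma),\qquad A_B=\sum_{j\ge k}2^{k-j}H_{j,B}.$$

Different cells of the same level involve different basis vectors of $V$. Only finitely many $A_B$ are nonzero.

Let $Z_c$ be the $\ell_2$-sum of $V$ and all the spaces $\ell_1(B)$. Let $E_c$ be $V$ with the quotient norm induced by

$$\pi:Z_c\to V,\qquad\pi(h,(\mu_B))=h+\sum_BA_B\mu_B.$$

Finally, let $Z$ and $E$ be the $\ell_2$-sums of the $Z_c$ and of the $E_c$ over $c\in\mathcal C$. The quotient map from $Z$ onto $E$ is again denoted by $\pi$.

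For $\mu\in\ell_1(B)$ and a string $v$, let $\mu(v)$ be the sum of $\mu(\sigma)$ over the exits which extend $v$. A cell $B'=(J',u')$ of level $l>k$ is *below* $B$ if $J'\subset J$ and $u'$ extends $u$. Then $v\mapsto\mu(v)$ defines an element $\mu|B'$ of $\ell_1(B')$. Since $N_k$ divides $N_l$, we have

$$A_B\mu=\sum_{k\le j<l}2^{k-j}H_{j,B}\mu+2^{k-l}\sum_{B'}A_{B'}(\mu|B'),\tag{4.3}$$

where $B'$ runs over the cells of level $l$ below $B$. All the terms in (4.3) are controlled by one quadratic form. Put

$$\Phi_\mu(x)=\sum_{v\in\Omega_x}\mu(v)^2=\sum_{\sigma|x=\sigma'|x}\mu(\sigma)\mu(\sigma'),\qquad P_B(\mu)=N_k\int_J\Phi_\mu(x)\,dx.$$

Then $0\le P_B(\mu)\le\|\mu\|_1^2$.

LEMMA 2. In the above notation,

$$\sum_{B'}\|\mu|B'\|_1^2\le\frac{N_l}{N_k}P_B(\mu)+2\|\mu\|_1^2,\qquad\|H_{j,B}\mu\|_2^2\le\frac{c_j}{N_k}P_B(\mu)+2\|\mu\|_1^2.$$

PROOF. For $s\le x\le y\le t$, let $D(x,y)$ be the sum of $|\mu(\sigma)\mu(\sigma')|$ over the pairs with $\sigma|x=\sigma'|x$ and $\sigma|y\ne\sigma'|y$. It is additive over adjacent intervals, and $D(s,t)\le\|\mu\|_1^2$.

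Fix an interval $J'=[s',t')\subset J$ of level $l$. Expanding the squares, we see that the cells with this interval contribute at most

$$\Phi_\mu(t')+D(s',t')\le\Phi_\mu(x)+2D(s',t')\qquad(x\in J').$$

Averaging over $x\in J'$ and summing over $J'$ gives the first inequality.

Next, $H_{j,B}\mu$ is the orthogonal sum of the vectors $h_i=\sum_\sigma\mu(\sigma)d_i(\sigma)$ with $\tau_i\in J$ and $r_i=j$. The number $\|h_i\|_2^2$ is the sum of $\sigma_i\sigma_i'\mu(\sigma)\mu(\sigma')$ over the pairs which agree in the first $i-1$ places. For the last of these indices $i$, we bound it by $\|\mu\|_1^2$.

For any other $i$, we have $y=\tau_i+1/c_j<t$. If $\tau_i<x\le y$, the pairs with $\sigma|x=\sigma'|x$ agree in the first $i$ places and contribute $\Phi_\mu(x)$. Hence

$$\|h_i\|_2^2\le\Phi_\mu(x)+D(\tau_i,y).$$

Averaging over $x\in(\tau_i,y]$ and summing over $i$ gives the second inequality. □

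LEMMA 3. Let $\|a\|_\Lambda\le1$. Then there is a nonnegative quadratic form $Q$ on $Z$ such that $Q(z)\lesssim\|z\|^2$ and

$$4^m|a_m|\,\|\pi z\|^2\lesssim|a_m|\,\|z\|^2+Q(z)\qquad(z\in Z,\ m\ge1).$$

PROOF. It suffices to treat each $Z_c$, with constants independent of $c$. By (2.3), we may replace $a$ by $\hat a$. Then $\alpha_m=4^ma_m$ is nonincreasing, and $\alpha_mw_m\lesssim1$ by (4.1). In this proof $k,l,n$ denote levels.

Let $z=(h,(\mu_B))$. With sums over the cells of level $k$, put

$$\zeta_k^2=\sum_B\|\mu_B\|_1^2,\qquad P_k=\sum_BP_B(\mu_B),\qquad h_{j,k}=2^{k-j}\sum_BH_{j,B}\mu_B\quad(j\ge k).$$

Put $P=\sum_kP_k$. We have $P_k\le\zeta_k^2$ and, by Lemma 2,

$$\|h_{j,k}\|_2\lesssim(\gamma_jP_k/w_k)^{1/2}+2^{k-j}\zeta_k.\tag{4.4}$$

Fix $m\ge1$. Let $k^+$ be the first level which is at least $k+m$, and put $I_l=\{k:k^+=l\}$. By (4.1), $w_{k^+}\lesssim w_{k+m}\lesssim w_kw_m$. Since $w$ at least doubles between levels,

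$$\sum_{k\in I_l}w_l/w_k\lesssim w_m.\tag{4.5}$$

Apply (4.3) with $l=k^+$ to every cell of every level $k$. We obtain $z'$ with $\pi z'=\pi z$ whose $V$-component is $h+h'+h''$, where

$$h'=\sum_k\sum_{k\le j<k+m}h_{j,k},\qquad h''=\sum_k\sum_{k+m\le j<k^+}h_{j,k}.$$

By Lemma 2, the part of $z'$ on the cells of level $l$ has norm

$$\lesssim\sum_{k\in I_l}\big((w_lP_k/w_k)^{1/2}+2^{k-l}\zeta_k\big).$$

If $l$ is the first level greater than $j$, the $V_j$-component of $h''$ has norm

$$\lesssim\sum_{k\in I_l,\ k\le j-m}\big((\gamma_jP_k/w_k)^{1/2}+2^{k-j}\zeta_k\big).$$

We square these two bounds and sum over $l$ and $j$ respectively. The terms with $P_k$ give $\lesssim w_mP$, by the Cauchy–Schwarz inequality, (4.2) and (4.5). The terms with $\zeta_k$ give $\lesssim4^{-m}\|z\|^2$, by Young's convolution inequality. Hence

$$\|\pi z\|^2\lesssim4^{-m}\|z\|^2+w_mP+\|h\|_2^2+\|h'\|_2^2.\tag{4.6}$$

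It remains to bound $\alpha_m\|h'\|_2^2$ by a form independent of $m$. Put

$$g_{j,n}=\sum_{n\le k\le j,\ N_k\le c_j}h_{j,k},$$

$$Q_1=\sum_n\sum_{j\ge n}\alpha_{j-n}\|g_{j,n}\|_2^2,\qquad Q_2=\sum_k\sum_{j\ge k,\ c_j<N_k}2^{j-k}\|h_{j,k}\|_2^2.$$

The $V_j$-component of $h'$ is $\sum_{j-m<k\le j}h_{j,k}$. If this sum is not empty, let $n$ be its first level. The terms with $N_k\le c_j$ add up to $g_{j,n}$, and $\alpha_m\le\alpha_{j-n}$. Applying the Cauchy–Schwarz inequality to the other terms, we get

$$\alpha_m\|h'\|_2^2\lesssim Q_1+Q_2.$$

So (4.6), multiplied by $\alpha_m$, is the required inequality for $Q=\|h\|_2^2+P+Q_1+Q_2$.

We show that $Q$ is bounded. If $c_j<N_k$, then (4.4) gives $\|h_{j,k}\|_2\lesssim2^{k-j}\zeta_k$. Hence $Q_2\lesssim\|z\|^2$. If $N_k\le c_j$, then (4.4) gives $\|h_{j,k}\|_2\lesssim(\gamma_j/w_k)^{1/2}\zeta_k$. Hence

$$\|g_{j,n}\|_2^2\lesssim\frac{\gamma_j}{w_n}\xi_n^2,\qquad\text{where }\ \xi_n=\sum_{k\ge n}(w_n/w_k)^{1/2}\zeta_k.$$

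Young's inequality along the sequence of levels gives $\sum_n\xi_n^2\lesssim\|z\|^2$. Finally, by $c\in\mathcal C$ and (2.4),

$$\sum_{j\ge n}\alpha_{j-n}\frac{\gamma_j}{w_n}=\frac1{N_n}\sum_{j\ge n}a_{j-n}c_j\le\frac{\|S^na\|_\Lambda}{N_n}\lesssim1.$$

Therefore $Q_1\lesssim\|z\|^2$. □

PROOF OF THEOREM 2. Let $\|a\|_\Lambda\le1$, take $Q$ from Lemma 3, and put

$$f(x)=\inf\{Q(z):z\in U_Z,\ \pi z=x\}\qquad(x\in U_E).$$

This function is bounded and convex. Fix a sufficiently large integer $n$, and let $m\ge n$. If $z,z'\in U_Z$ and $\|\pi z-\pi z'\|\ge2^{n-m}$, Lemma 3 gives $Q(z-z')\ge4|a_m|$. Since $\Delta Q(z,z')=Q(z-z')/4$, the function $f$ witnesses $(a_{k+n})_k$. As $\Lambda$ contains a strictly positive sequence, $E$ is superreflexive by Proposition 1(ii). Shift invariance of $\Lambda(E)$ now gives $\Lambda\subset\Lambda(E)$.

Conversely, let $a\in\Lambda(E)$ and $c\in\mathcal C$. A basis vector $\chi_u$ with $u$ of length $i-1$ occurs in $A_B$ for at most one cell $B$ of each level $k\le r_i$, and for no other cell. So its coefficient in $\pi z$ has absolute value at most

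$$\Big(1+\sum_{k\le r_i}4^{k-r_i}\Big)^{1/2}\|z\|\le2\|z\|.$$

Hence $\|d_i(\sigma)\|\ge1/2$ in $E$. For $\sigma$ uniformly distributed on $\Omega_1$, consider the martingale

$$X_i=\frac12\sum_{i'\le i}2^{-r_{i'}}d_{i'}(\sigma).$$

We have $X_L=\frac12A_B1_\sigma$ for the unique cell $B$ of level $0$. So all $X_i$ take values in $U_E$. The two possible successors of $X_{i-1}$ are at distance at least $2^{-r_i-1}$. If $f:U_E\to[0,M]$ witnesses $Sa$, it follows that

$$\sum_jc_j|a_j|\le\mathbb Ef(X_L)-f(0)\le M.$$

By the Hahn–Banach theorem and the Fatou property, $\|a\|_\Lambda$ is the supremum of $\sum_jc_j|a_j|$ over the finitely supported nonnegative real sequences $c$ of dual norm at most one. The integer part of such a sequence is zero or belongs to $\mathcal C$. Therefore $\|a\|_\Lambda\le M+\sum_j|a_j|<\infty$. □

REMARK. For $q>2$ and $1\le r\le\infty$, the norm $\|(2^{qk}a_k)\|_{\ell_r}$ is admissible. So there is a space on which $\delta(2^{-k})\gtrsim|a_k|$ can be achieved by renorming exactly when $(2^{qk}a_k)\in\ell_r$. For fixed $q$, all these spaces have $\|e_m\|_E\approx2^{qm}$.

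## 5 Moduli of smoothness

The families of moduli of smoothness are characterized by Theorem 2 together with the following.

THEOREM 3. Let $E$ be superreflexive. Let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(0)=0$ and $\omega(\tau)/\tau\to\infty$ as $\tau\to\infty$. Put $\omega^\#_k=\sup_{\tau\ge0}(2^{-k}\tau-\omega(\tau))$. Then $\rho(\tau)\le C\omega(C\tau)$ for some equivalent norm and some $C$ if and only if $\omega^\#\in\Lambda(E^*)$.

PROOF. If $\rho(\tau)\le C\omega(C\tau)$ and $2^n\ge2C^2$, then (2.1) gives $\delta^*(2^{-k})\ge C\omega^\#_{k+n}$. So $\omega^\#\in\Lambda(E^*)$.

Conversely, by Theorem 1 and reflexivity, some equivalent norm has $\delta^*(2^{-k})\ge\eta\omega_k^\#$ with $0<\eta\le1$. For $2^{-k}\le\varepsilon\le2^{1-k}$, we get

$$\tau\varepsilon/2-\delta^*(\varepsilon)\le2^{-k}\tau-\eta\omega_k^\#\le\eta\,\omega(\tau/\eta).$$

Now apply (2.1). □

Next we show that the space of Section 4 is almost as smooth as a Hilbert space, whatever $\Lambda$ is. Let $(\epsilon_i)$ be independent random signs. A sequence $(x_i)$ is *predictable* if $x_i$ depends only on $\epsilon_1,\dots,\epsilon_{i-1}$. We use the heavy path idea of Sleator and Tarjan [14] and the following case of Pinelis' inequality [10, Theorem 3.5]. If a Hilbert space valued martingale has $X_0=0$ and differences of norm at most one, then

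$$\mathbb P(\|X_p\|^2>\kappa p)\le2e^{-\kappa/2}\qquad(\kappa>0).\tag{5.1}$$

LEMMA 4. Let $E$ be the space constructed in Section 4 and let $n\ge2$. Let $(x_i)$ be a finite predictable sequence in $E$ with at most $n$ nonzero terms for each outcome. Then

$$\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|^2\lesssim(\log n)^3\sum_i\mathbb E\|x_i\|^2.$$

PROOF. It suffices to treat each $E_c$. Number the levels $k_0<k_1<\cdots$, and decompose $Z_c$ into *layers*. Layer $\beta$ consists of the cells of level $k_\beta$ and, if $\beta\ge1$, of the spaces $V_j$ with $k_{\beta-1}\le j<k_\beta$. We write $z^{(\beta)}$ for the part of $z$ in layer $\beta$.

First, fix a cell $B_0=(J_0,u_0)$ of level $k=k_\beta$. Let $\theta_i\in\{0,\pm1\}$ and exits $\sigma^i$ of $B_0$ be predictable, with at most $n$ nonzero $\theta_i$. Put

$$\mu=\sum_i\epsilon_i\theta_i1_{\sigma^i},\qquad W=\sum_i|\theta_i|1_{\sigma^i}.$$

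We claim that $A_{B_0}\mu=\pi z$ for a random $z$ with

$$\mathbb E\|z^{(\beta+b)}\|^2\lesssim2^{-b}(\log n)^2\,\mathbb E\|W\|_1\qquad(b\ge0),\tag{5.2}$$

where $z$ is supported on $B_0$, the cells below it, and the basis vectors which occur in $A_{B_0}$.

Let $B=(J,u)$ be equal to or below $B_0$. Starting from $u$, append signs one at a time, always choosing the sign which gives the larger value of $W$, and $+1$ in case of a tie. Let $\sigma_B$ be the resulting exit, and put

$$\nu_B=\mu|B-\mu(u)1_{\sigma_B}.$$

Let $l$ be the level of $B$, let $l'$ be the next level, and let $B'=(J',u')$ run over the cells of level $l'$ below $B$. If $\sigma_B$ extends $u'$, then it extends $\sigma_{B'}$. Hence

$$\nu_B|B'=\nu_{B'}+\nu_B(u')1_{\sigma_{B'}}.$$

Repeated use of (4.3) therefore gives

$$A_{B_0}\mu=\mu(u_0)A_{B_0}1_{\sigma_{B_0}}+\sum_B\Big(\sum_{l\le j<l'}2^{k-j}H_{j,B}\nu_B+2^{k-l'}\sum_{B'}\nu_B(u')A_{B'}1_{\sigma_{B'}}\Big).$$

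This formula defines $z$. Since $\mathbb E\mu(u_0)^2=\mathbb E\|W\|_1$, (5.2) holds for $b=0$. The layer containing level $l'$ has squared norm $4^{k-l}\sum_B[\nu_B]^2$, where $B$ runs over level $l$ and

$$[\nu]^2=\sum_{l\le j<l'}4^{l-j}\|H_{j,B}\nu\|_2^2+4^{l-l'}\sum_{B'}\nu(u')^2.$$

Here $[\cdot]$ is a Hilbertian seminorm on $\ell_1(B)$. By Lemma 2, (4.2) and $w_{l'}\lesssim w_l$, we have $[\nu]\lesssim\|\nu\|_1$.

Say that $i$ *visits* $B$ if $\theta_i\ne0$ and $\sigma^i$ extends $u$. Let $v_1,v_2,\dots$ be the exits of $B$ taken at the successive visits, and let $\eta_1,\eta_2,\dots$ be the corresponding values of $\epsilon_i\theta_i$. Then

$$\nu_B=\sum_p\eta_p(1_{v_p}-1_{\sigma_B}).$$

Let $T_B$ be the number of visits with $v_p\ne\sigma_B$. Along a string $\sigma^i$ with $\theta_i\ne0$, the value of $W$ stays between $1$ and $n$. It is at least halved at every sign other than the chosen one. Hence, for each level $l$,

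$$\sum_BT_B\le\|W\|_1\log_2n.\tag{5.3}$$

Consider the $n+2$ martingales

$$\sum_p\eta_p,\qquad\sum_p\eta_p1_{v_p},\qquad\sum_{p>p_0}\eta_p(1_{v_p}-1_{v_{p_0}})\quad(1\le p_0\le n).$$

The times of their nonzero terms are predictable, so they remain martingales when the zero terms are deleted. Apply (5.1) to them, conditionally on the signs preceding the first visit. Outside an event of probability

$$\lesssim n^2e^{-\kappa/2}\,\mathbb P(B\text{ is visited}),$$

each of their partial sums has squared seminorm (or square) $\lesssim\kappa$ times its number of nonzero terms.

If $B$ is visited, then $W(\sigma_B)>0$, so there is a first $p_0$ with $v_{p_0}=\sigma_B$. All earlier visits are counted in $T_B$. Splitting the sum for $\nu_B$ at $p_0$, we obtain $[\nu_B]^2\lesssim\kappa T_B$ outside the exceptional event. In any case $[\nu_B]\lesssim n$, and $\nu_B=0$ if $B$ is not visited.

At most $(N_l/N_k)\|W\|_1$ cells of level $l$ are visited. Take $\kappa=2\log(n^4N_l/N_k)$, which is $\lesssim\log n+l-k$ by (4.1). Then (5.3) gives

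$$\mathbb E\sum_B[\nu_B]^2\lesssim(1+l-k)(\log n)^2\,\mathbb E\|W\|_1.$$

For the layer $\beta+b$ with $b\ge1$, we have $l-k\ge b-1$. This proves (5.2).

Now we treat the general case. Choose predictable $z_i$ with $\pi z_i=x_i$ and $\|z_i\|\le2\|x_i\|$, vanishing on the cells with $A_B=0$. Their $V$-components satisfy the required estimate by orthogonality. Each nonzero component $z_{i,B}$ is a convex combination of vectors $\pm2^q1_\sigma$ with $q\in\mathbb Z$ and $2^q<2\|z_{i,B}\|_1$. By Jensen's inequality, we may assume that it is itself such a vector.

For a cell $B$ of level $k_\beta$, we then have $\sum_i\epsilon_iz_{i,B}=\sum_q2^q\mu^q$, with each $\mu^q$ as in the claim. The terms with $2^q\le n^{-1}\max_i\|z_{i,B}\|_1$ have total norm at most $\max_i\|z_{i,B}\|_1$, and we leave them in $\ell_1(B)$. For each outcome there remain $\lesssim\log n$ values of $q$, and for these we use the claim. By the Cauchy–Schwarz inequality, we obtain $y_B$ with $\pi y_B=A_B\sum_i\epsilon_iz_{i,B}$ and

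$$\mathbb E\|y_B^{(\beta+b)}\|^2\lesssim2^{-b}(\log n)^3\sum_i\mathbb E\|z_{i,B}\|_1^2.$$

For fixed $b$, the vectors $y_B^{(\beta+b)}$ have disjoint supports as $B$ runs over all cells. Summing over $B$ and then using the triangle inequality in $b$ completes the proof. □

PROPOSITION 2. The space $E$ constructed in Section 4 satisfies $\|e_m\|_{E^*}\lesssim4^m(m+1)^3$.

PROOF. Let $Y=y_0+\sum_i\epsilon_iy_i$ be a finite martingale in $U_{E^*}$, with $(y_i)$ predictable. Let $T$ be the number of $i\ge1$ with $\|y_i\|\ge2^{-m-1}$. For these $i$, let $x_i$ be a unit vector norming $y_i$, and put $x_i=0$ otherwise. Then

$$2^{-m-1}\mathbb ET\le\mathbb E\Big\langle Y,\sum_i\epsilon_ix_i\Big\rangle\le\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|.$$

Cut the last sum into consecutive groups of $n$ nonzero terms, the final group possibly being shorter. If a group is nonempty with probability $p$, its expected norm is $\lesssim p\,(n\log^3n)^{1/2}$, by Lemma 4 and the Cauchy–Schwarz inequality. These probabilities add up to at most $1+\mathbb ET/n$. Hence

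$$2^{-m-1}\mathbb ET\le C(n^{-1}\log^3n)^{1/2}(n+\mathbb ET).$$

Choose $n\lesssim4^m(m+1)^3$ so that the factor in front of $n+\mathbb ET$ is at most $2^{-m-2}$. Then $\mathbb ET\le n$.

Let $g(y_0)$ be the supremum of $\mathbb ET$ over such martingales starting at $y_0$. As in [11], we join two martingales at the midpoint of their starting points. This gives $\Delta g(x,y)\le0$, and $\Delta g(x,y)\le-1$ if $\|x-y\|\ge2^{-m}$. So $n-g$ witnesses $e_m$. □

THEOREM 4. Let $\Lambda_1$ and $\Lambda_2$ be admissible sequence lattices such that

$$\sum_m\frac{4^mm^3}{\|e_m\|_{\Lambda_i}}<\infty\qquad(i=1,2).\tag{5.4}$$

Then there is a separable superreflexive space $E$ with $\Lambda(E)=\Lambda_1$ and $\Lambda(E^*)=\Lambda_2$.

PROOF. Let $E_i$ be constructed from $\Lambda_i$ as in Section 4. If $a\in\Lambda_i$, then $|a_m|\lesssim1/\|e_m\|_{\Lambda_i}$. By (5.4) and Proposition 2, $\sum_m|a_m|\|e_m\|_{E_j^*}<\infty$. So $\Lambda_i\subset\Lambda(E_j^*)$ for all $i,j$. By (3.1), $E=E_1\oplus E_2^*$ has the required properties. □

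REMARK. By (2.4) and Fekete's lemma, $q_0=\lim m^{-1}\log_2\|e_m\|_\Lambda$ exists and $\|e_m\|_\Lambda\gtrsim2^{q_0m}$. So (5.4) can fail only if $q_0=2$, in which case the lattice contains $(2^{-qk})_k$ for every $q>2$. We do not know whether (5.4) can be removed from Theorem 4. The theorem concerns norms chosen separately for convexity and for smoothness. For power type estimates, Fang, Hu, Bao and Liu [4] showed that one norm can serve for both.

## 6 Uniformly convex functions on the whole space

We first consider the functions studied in [13]. The following is an isomorphic counterpart of the criterion of Borwein and Vanderwerff [2].

THEOREM 5. Let $E$ be superreflexive, and let $\varphi:[0,\infty)\to[0,\infty)$ be uniformly convex with $\varphi(0)=0$. Then $\varphi(|\cdot|)$ is uniformly convex on $E$ for some equivalent norm $|\cdot|$ if and only if $b=(1/\varphi(2^k))_k$ belongs to $\Lambda(E)$.

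PROOF. Let $\varphi(|\cdot|)$ be uniformly convex. There is $\eta>0$ such that $|x|=|y|=t$ and $|x-y|\ge1$ imply

$$\eta\le\varphi(t)-\varphi\Big(\Big|\frac{x+y}2\Big|\Big)\le\Big(1-\frac{|x+y|}{2t}\Big)\varphi(2t).$$

Hence $\delta(2^{-k})\ge\eta b_{k+1}$, and $b\in\Lambda(E)$.

Conversely, apply Theorem 1 to $\sum_n2^{-n}S^nb/\|S^nb\|_E$. We get a norm with $\inf_k\varphi(2^k)\delta(2^{-k-n})>0$ for every $n$. Hence

$$\inf_{t\ge\varepsilon/4}\varphi(t)\delta(\varepsilon/2t)>0\qquad(\varepsilon>0).$$

Let $|x-y|\ge\varepsilon$ and $t=|x|\le|y|$. If $|y|-t>\varepsilon/2$, we use the uniform convexity of $\varphi$. Otherwise $s=(|x|+|y|)/2\le2t$, and Lemma 1 gives $|x+y|/2\le s(1-\frac12\delta(\varepsilon/2t))$. Since $\varphi$ is convex and $\varphi(0)=0$, we obtain

$$\Delta(\varphi\circ|\cdot|)(x,y)\ge\tfrac12\varphi(t)\delta(\varepsilon/2t).\quad\square$$

For functions which need not be of this form, there is always a slowest growth.

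THEOREM 6. If $E$ is superreflexive, there is a uniformly convex $f:E\to[0,\infty)$ with $\sup_{\|x\|\le2^m}f(x)\lesssim\|e_m\|_E$. Conversely, let $g$ be a uniformly convex real function on a Banach space $E$ which is bounded above on bounded sets. Then $E$ is superreflexive and $\|e_m\|_E\lesssim\sup_{\|x\|\le2^m}g(x)-g(0)$.

PROOF. A fixed multiple of $x\mapsto\Delta g(2^mx,-2^mx)$ witnesses $e_m$. A weighted sum of these functions witnesses a strictly positive sequence. With Proposition 1(ii), this proves the second assertion.

For the first, put $n_m=\|e_m\|_E$. Theorem 1 gives $n_{m+1}\ge4n_m$. Let $g_m:U_E\to[0,2n_m]$ witness $e_m$. For $s=2^{-m}\|x\|<1$, put

$$F_m(x)=g_m(2^{-m}x)+n_m(32s-4),$$

and let $F(x)$ be the supremum over all such $m\ge0$. Since $F_m(x)\le0$ for $s\le1/16$, we have $F(x)\le30n_{k+4}\lesssim n_k$ for $\|x\|\le2^k$. If $1/2\le s<1$, then

$$F_{m+1}(x)\ge4n_m(16s-4)\ge n_m(32s-2)\ge F_m(x).$$

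So the supremum may be restricted to those $m$ with $\|x\|<2^{m-1}$.

Using this at the midpoint, we get $\Delta F(x,y)\ge0$ for $\|x-y\|\le1$, and $\Delta F(x,y)\ge1$ for $\|x-y\|=1$. Thus $F$ is convex. By $n_{m+j}\lesssim n_mn_j$, the function

$$f(x)=\sum_{j\ge0}\frac{\Delta F(2^jx,-2^jx)}{2^jn_j}$$

has the required properties. □

We call a positive sequence $(n_k)$ a *growth sequence* if $n_{k+1}\ge4n_k$ and $n_{k+m}\lesssim n_kn_m$, and we put $n_{-1}=0$. By Theorems 1 and 6, the slowest growth on a superreflexive space is given by such a sequence.

THEOREM 7. Let $(n_k)$ be a growth sequence and let $a$ be a real sequence. Then the following are equivalent;

(i) every Banach space carrying a uniformly convex real function $f$ with $\sup_{\|x\|\le2^m}f(x)\lesssim n_m$ has an equivalent norm with $\delta(2^{-k})\gtrsim|a_k|$,

(ii) $\displaystyle\sum_{k\ge0}\hat a_k(n_k-4n_{k-1})<\infty$.

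Moreover, there is a superreflexive space $E$ with $\|e_m\|_E\approx n_m$ for which $\Lambda(E)$ consists exactly of the sequences satisfying (ii).

PROOF. The sum in (ii) is the norm of a sequence lattice $\Lambda$ with $\|\hat a\|_\Lambda=\|a\|_\Lambda$ and $\|e_m\|_\Lambda=n_m$. For finitely supported $a$, put $\lambda_j=\hat a_j-4\hat a_{j+1}\ge0$. Then

$$\hat a=\sum_j\lambda_j\hat e_j,\qquad\|a\|_\Lambda=\sum_j\lambda_jn_j.$$

Since $S^m\hat e_j\le\hat e_{j+m}$, we get $\|S^ma\|_\Lambda\le\sum_j\lambda_jn_{j+m}\lesssim n_m\|a\|_\Lambda$. By the Fatou property, $\Lambda$ is admissible. Theorem 2 gives the space $E$, and Theorem 6 applied to $E$ gives (i) $\Rightarrow$ (ii).

Conversely, let $X$ be a space as in (i). Theorems 1 and 6 give $\|a\|_X\le\sum_j\lambda_j\|e_j\|_X\lesssim\|a\|_\Lambda$ for finitely supported $a$. By the Fatou property, $\Lambda\subset\Lambda(X)$. □

For $n_k=4^k$, condition (ii) reads $\sup_k4^k|a_k|<\infty$, and we recover the theorem of [1]. For $n_k=2^{qk}$ with $q>2$, it reads $\sum_k2^{qk}|a_k|<\infty$. The corresponding space carries a uniformly convex function of growth $\|x\|^q$. However, for $\varphi$ as in Theorem 5, $\varphi(|\cdot|)$ is uniformly convex on it for some equivalent norm if and only if

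$$\int_1^\infty\frac{t^{q-1}}{\varphi(t)}\,dt<\infty.$$

A related difference between the exponent $2$ and the other exponents was found by Tzafriri [15] for Rademacher averages of vectors of equal norm.

REMARK. Every $a\in\Lambda(E)$ satisfies $|a_k|\lesssim1/\|e_k\|_E$. By the closed graph theorem, one element of $\Lambda(E)$ dominates all the others up to constants if and only if $(1/\|e_k\|_E)_k\in\Lambda(E)$. For the space of Theorem 7, this means $\sum_k(1-4n_{k-1}/n_k)<\infty$, that is, $n_k\lesssim4^k$. Thus the quadratic rate is the only minimal growth rate which forces the existence of a best modulus of convexity.
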